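\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\Viab}{Viab}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Quasi-Polynomial Approximation of the Infinite-Horizon Viability Kernel by a Product of Discs Under LTI Dynamics and Symmetric Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized methods approximate the viability kernel by a product of low-dimensional sets, each invariant when the other subsystems act as disturbances. Kaynama and Oishi obtain such products by transforming a linear time-invariant (LTI) system into a cascade. With subsystems of bounded size, this can lose a factor exponential in the state dimension $n$. We show that the exponential loss is avoidable once coupling in both directions is allowed. Suppose that the constraints are compact, convex and symmetric about the origin, and that the infinite-horizon kernel has nonempty interior. Then a linear state feedback and a constant real change of coordinates split the system into disjoint subsystems of dimension at most two, whose invariant discs and intervals recover the kernel within a factor $\exp(O(\log^6 n))$. The main step is a matrix theorem: every dissipative real matrix is similar, with condition number $\exp(O(\log^6 n))$, to a block diagonally dominant matrix with blocks of size at most two. Both bounds depend on $n$ alone. They are existence results, with constants too large for direct numerical use.
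\end{abstract}

\section{Introduction}

The viability kernel of a constrained control system consists of the states from which the constraints can be respected \cite{Aubin}. Grid-based methods compute it at a cost exponential in the number of states. This motivates splitting the system into small subsystems, analyzing each against the worst behavior of the others, and returning the product of the resulting sets. The quality of that product depends on the coordinates in which the system is split.

Kaynama and Oishi \cite{KO} use a modified Riccati transformation to obtain a cascade, with the input confined to the top subsystem. They warn that recursive use of the transformation may be very conservative. They leave open the size of the loss, the conditioning of the transformation, and the merits of other system structures. We study how far a different structure can improve their approach, while keeping its constant change of coordinates, disjoint subsystems and worst-case treatment of the coupling.

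The paper makes two contributions.
\begin{enumerate}
\item Every real matrix with $A+A^T\preceq0$ can be made block diagonally dominant, with blocks of size at most two, by a real similarity of condition number $\exp(O(\log^6n))$ (Theorem~\ref{T:matrix}). No assumption is made on eigenvalue gaps, Jordan structure or time scales.
\item Under symmetric convex compact constraints, an infinite-horizon kernel with nonempty interior is approximated within $\exp(O(\log^6n))$ by a single product of discs and intervals that is invariant under a linear feedback (Theorem~\ref{T:viab}).
\end{enumerate}
Section~\ref{S:example} gives an elementary benchmark. On it, every cascade of subsystems of bounded size loses an exponential factor, whereas Theorem~\ref{T:matrix} applies with no feedback at all. In general, however, our feedback uses the full state. It is the verification of invariance that is decentralized, and we make no claim about the cost of finding the coordinates.

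\subsection{Related Work}

The closest works are \cite{KO} and its Schur-based predecessor \cite{KOSchur}. Nilsson and Ozay \cite{NO} give linear matrix inequalities that suffice for a product set to be controlled invariant. Decompositions of nonlinear systems are developed in \cite{Chen,DL}, and tangency conditions for product sets on manifolds in \cite{GDB}. Block diagonal dominance is studied in \cite{SZP}, and the existence of a real similarity to a diagonally dominant matrix in \cite{SAC}. We know of no earlier subexponential bound, valid for all systems in our class, on the loss of a product of disjoint factors of bounded dimension.

A second line of work concerns approximate diagonalization. Proving a conjecture of Davies \cite{Davies}, Banks et al.\ \cite{BKMS} showed that a matrix of norm one is within $\epsilon$ of a complex matrix whose eigenvector condition number is $O(n^{3/2}/\epsilon)$. This does not give dominance, because the bound on the discarded perturbation becomes $O(n^{3/2})$ in the new basis, however small $\epsilon$ is. Our construction produces the random perturbation by a similarity, and then attenuates the coupling that this similarity creates.

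Several tools are borrowed. Separating the spectrum of a randomly perturbed matrix by a grid comes from \cite{BGKS}. The fractional-moment estimate is the device of Aizenman and Molchanov \cite{AM}, and the final renorming is a variant of Rota's \cite{Rota}. The passage from kernels to ellipsoids combines the usual matrix inequality for state feedback \cite{BEFB}, a standard contraction-extension argument, and a gain bound from \cite{GCP}.

\section{Problem Statement}

Consider
\begin{equation}\label{E:sys}
\dot x=Ax+Bu,\qquad x(t)\in\K\subset\R^n,\quad u(t)\in\U\subset\R^p,\quad n\ge2 .
\end{equation}
The infinite-horizon viability kernel $\Viab(\K,\U)$ is the set of initial states for which some measurable input satisfies these constraints for all $t\ge0$.

\begin{ass}\label{A:sym}
The sets $\K$ and $\U$ are compact, convex and symmetric about the origin, and $\Viab(\K,\U)$ has nonempty interior.
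\end{ass}

The kernel is then also compact, convex and symmetric. The case $\U=\{0\}$ is allowed.

\begin{defn}[Product Certificate]
Let $T$ be a real invertible matrix, let $u=Kx$ be a feedback, and partition $M=T^{-1}(A+BK)T$ into blocks $M_{ij}$. A product $\Pp=\prod_i\Pp_i$ of compact sets is a \emph{certificate} if
\begin{enumerate}
\item[(i)] each $\Pp_i$ is invariant under $\dot y_i=M_{ii}y_i+\sum_{j\ne i}M_{ij}v_j$ for all measurable $v_j(t)\in\Pp_j$;
\item[(ii)] $\Pp$ is invariant under $\dot y=My$, $T\Pp\subseteq\K$, and $KT\Pp\subseteq\U$.
\end{enumerate}
Thus $T\Pp\subseteq\Viab(\K,\U)$. The \emph{loss} is the least $\rho$ with $\Viab(\K,\U)\subseteq\rho T\Pp$.
\end{defn}

\begin{prob}
How small a loss can be guaranteed, in terms of $n$ alone, when every factor has dimension at most two?
\end{prob}

\subsection{Preliminaries}

\paragraph{Notation}
Vector norms are Euclidean, matrix norms are spectral, and $\cond T=\norm T\norm{T^{-1}}$. A matrix $M$ is \emph{dissipative} if $M+M^*\preceq0$. For a rational function $f$ bounded on the closed left half-plane, $\norm f_\infty$ is its supremum there, and
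\[
f^{[z]}(\zeta):=\frac{f(\zeta)-f(z)}{\zeta-z}.
\]
Von Neumann's inequality \cite{vN} states that $\norm{f(M)}\le\norm f_\infty$ for dissipative $M$. With the maximum principle it gives, for $\re z<0$,
\begin{equation}\label{E:calc}
f(M)-f(z)I=(M-z)f^{[z]}(M),\qquad \norm{f^{[z]}(M)}\le\norm{f^{[z]}}_\infty\le\frac{2\norm f_\infty}{|\re z|}.
\end{equation}
A \emph{Blaschke product} is a finite product of factors $\beta_\lambda(z)=(z-\lambda)/(z+\bar\lambda)$ with $\re\lambda<0$. It has supremum norm one, and
\begin{equation}\label{E:beta}
1-|\beta_\lambda(z)|^2=\frac{4\re z\,\re\lambda}{|z+\bar\lambda|^2}.
\end{equation}
For a holomorphic matrix function $\Phi$, both $\log\norm\Phi$ and $\norm\Phi^{1/2}$ are subharmonic. Their values at the center of a disc are therefore at most their averages over it.

\begin{lem}\label{L:moment}
Let $q$ be a nonzero complex polynomial in independent real variables, each uniform on an interval of length two. If $q$ is affine in the variable $u$, then $\mathbb E\,|\partial_uq/q|^{1/2}\le2$.
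\end{lem}
\begin{proof}
With the other variables fixed, the ratio is almost surely $0$ or $1/(u-a)$ for some $a\in\mathbb C$. The mean of $|u-a|^{-1/2}$ is at most $\frac12\int_{-1}^1|u|^{-1/2}du=2$.
\end{proof}

\section{Decentralized Viability With Bidirectional Coupling}

\subsection{A Suitable Structure}

\begin{defn}[Dominance]
A real matrix $M$ is \emph{dominant with margin $\mu\ge0$} if it has a partition with diagonal blocks of size one or two such that
\[
\lambda_{\max}\bigl(\tfrac12(M_{ii}+M_{ii}^*)\bigr)+\sum_{j\ne i}\norm{M_{ij}}\le-\mu\qquad\text{for all }i.
\]
For complex matrices we require blocks of size one. The margin is zero unless stated.
\end{defn}

\begin{lem}\label{L:dom}
If $M$ is real and dominant, the product of the unit balls of its blocks satisfies (i) and is invariant under $\dot y=My$.
\end{lem}
\begin{proof}
Put $m_i=\sum_{j\ne i}\norm{M_{ij}}$. Almost everywhere,
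$\frac d{dt}\norm{y_i}\le m_i(\max_{j\ne i}\norm{v_j}-\norm{y_i})$. This proves (i). With $v_j=y_j$ it shows that $\max_i\norm{y_i}$ is nonincreasing.
\end{proof}

\begin{thm}[Main Transformation Result]\label{T:matrix}
There is an absolute constant $C$ such that every dissipative $A\in\R^{n\times n}$, $n\ge2$, admits a real $T$ with $\cond T\le\exp(C\log^6n)$ for which $T^{-1}AT$ is dominant.
\end{thm}

Section~\ref{S:transform} constructs $T$ when the time scales of $A$ lie in a polynomial range. The Appendix reduces the general case to that one.

\subsection{Viability in the Transformed Coordinates}

\begin{lem}\label{L:ellipsoid}
Under Assumption~\ref{A:sym} there are a feedback $K$ and a centered ellipsoid $\mathcal E$, invariant under $A+BK$, such that $K\mathcal E\subseteq\U$ and $\mathcal E\subseteq\Viab(\K,\U)\subseteq7n^4\mathcal E$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

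\begin{thm}[Main Approximation Result]\label{T:viab}
Under Assumption~\ref{A:sym}, system \eqref{E:sys} has a certificate whose factors are discs and intervals and whose loss is at most $\exp(C'\log^6n)$, with $C'$ absolute.
\end{thm}
\begin{proof}
Choose coordinates in which $\mathcal E$ is the unit ball. Then $A+BK$ is dissipative. Take $T$ from Theorem~\ref{T:matrix}, scaled so that $\norm T=n^{-1/2}$, and take $\Pp$ from Lemma~\ref{L:dom}. Since $\Pp$ lies between the balls of radii $1$ and $\sqrt n$, we have $T\Pp\subseteq\mathcal E\subseteq\sqrt n\,(\cond T)\,T\Pp$. Lemma~\ref{L:ellipsoid} completes the proof.
\end{proof}

\section{The Transformation}\label{S:transform}

\begin{prop}\label{P:core}
There are absolute constants $\nu_0$ and $C$ with the following property. Let $\nu\ge\max(n,\nu_0)$, and let $A$ be a real or complex $n\times n$ matrix, $n\ge1$, with
\[
\norm A\le1,\qquad A+A^*\preceq-\tfrac2\nu I .
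\]
Then some $T$ over the same field, with $\cond T\le\exp(C\log^6\nu)$, makes $T^{-1}AT$ dominant with margin $1/(10\nu)$.
\end{prop}

We write the proof for real $A$. For complex $A$ the same proof applies with all pairing of conjugates omitted.

As in \cite{KO}, two block triangular transformations are used. The first extracts short chains of planar subsystems wherever the resolvent of $A$ is very large. The second creates a coupling back into these chains, and in doing so perturbs the remaining block at random. That block then has a controlled resolvent. Where the new coupling would otherwise be large, it is divided by the transfer function of the chains, which is large there.

\subsection{Locating the Chains}

Set
\[
\ell=\lceil C_1\log\nu\rceil,\qquad \delta=\exp(-C_2\log^3\nu),\qquad t_0=\lfloor\log_2n\rfloor+2,\qquad \epsilon=\delta^{6t_0},\qquad r_k=2^{k-1}.
\]
We choose $C_1$, then $C_2$, then $\nu_0$ sufficiently large. The symbol $\poly$ denotes $\nu^{O(1)}$, with exponent independent of $C_1$ and $C_2$. We write $a\lesssim b$ if $a\le\exp(O(\log^3\nu))\,b$, with a constant that may depend on $C_1$ but not on $C_2$. A matrix of norm $\lesssim b$ is written $O_*(b)$. The choice of $C_2$ makes every quantity below that is $\lesssim\delta$ smaller than $\nu^{-20}$.

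Let $\Om:=\{z:\frac1{4\nu}\le-\re z\le3,\ |\im z|\le3\}$ be denoted $\Omega$ throughout.%
\renewcommand{\Om}{\Omega}
A \emph{cell} is a disc $D$ of radius $a_D/16$ whose center lies in $\Omega$ and has the form
\[
z_D=-a_D+\mathrm i\,ja_D/100,\qquad a_D=(1.01)^m/(4\nu),\qquad j\in\mathbb Z,\ m\in\mathbb Z_{\ge0}.
\]
There are $O(\nu)$ cells and $O(\log\nu)$ values of $a_D$. The concentric discs of half the radius cover $\Omega$. Every point $z$ of a cell has $|z|\le5$ and $2/|\re z|\le10\nu$.

\begin{lem}\label{L:blaschke}
Assign each zero of a Blaschke product $\Phi$ to a cell containing it, and suppose that each cell receives at most $m$ zeros. If $z$ lies in a cell and is at distance at least $\nu^{-12}$ from all zeros, then $|\Phi(z)|\ge\exp(-O(m\log\nu))$.
\end{lem}
\begin{proof}
Put $\alpha=|\re z|$. The sum of \eqref{E:beta} over the zeros in cells with $a_D=a$ is
\[
O(m)\sum_{j\in\mathbb Z}\frac{\alpha a}{(\alpha+a)^2+(\im z-ja/100)^2}=O(m).
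\]
So the factors with $|\beta_\lambda(z)|^2\ge\frac12$ have product at least $\exp(-O(m\log\nu))$. By \eqref{E:beta}, the other zeros have $|\re\lambda|$ comparable to $\alpha$ and $|\im(z-\lambda)|=O(\alpha)$. They belong to $O(1)$ cells, and each contributes a factor at least $\nu^{-13}$.
\end{proof}

Let $\sigma_r(z)$ be the $r$th \emph{smallest} singular value of $z-A$, with $\sigma_r=\infty$ for $r>n$. Given a Blaschke product $\psi$, a cell $D$ and a level $1\le k\le t_0$, call the pair $(D,k)$
\begin{align*}
\text{\emph{deep}}\quad&\text{if }\{z\in D:\sigma_{r_k}(z)\le\epsilon|\psi(z)|\}\text{ has area at least }\nu^{-11},\\
\text{\emph{shallow}}\quad&\text{if }\{z\in D:\sigma_{r_k}(z)\le|\psi(z)|\}\text{ has area less than }\nu^{-11}.
\end{align*}
The purpose of $\psi$ is to remove the intermediate cases.

\begin{lem}\label{L:gap}
There is a Blaschke product $\psi$ with real coefficients for which every pair is deep or shallow. Its zeros are cell centers, and $|\psi(z)|\ge\exp(-O(\log^6\nu))$ at every point of a cell at distance at least $\nu^{-12}$ from the centers.
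\end{lem}
\begin{proof}
Start with $\psi=1$. If $(D,k)$ is neither deep nor shallow, multiply $\psi$ by $(\beta_{z_D}\beta_{\bar z_D})^m$, where $m=\lceil\log(1/\epsilon)\rceil$. Since $|\beta_{z_D}|\le1/31$ on $D$, this multiplies $|\psi|$ by at most $\epsilon$ there. The pair was not deep, so it is now shallow. It stays shallow because $|\psi|$ only decreases.

Each pair is therefore treated at most once, and each center has final multiplicity at most $2t_0m=O(\log^5\nu)$. Apply Lemma~\ref{L:blaschke}.
\end{proof}

Fix this $\psi$. Deepness is preserved by conjugating $D$ and by decreasing $k$. Let $t$ be the largest level with a deep pair, or $0$ if there is none. Since $r_{t_0}>n$, we have $t<t_0$, and every pair $(D,t+1)$ is shallow. Empty blocks are allowed below.

For each deep pair with $\im z_D\ge0$, choose $\ell$ points $\lambda_1,\dots,\lambda_\ell\in D$, none a cell center, such that
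\begin{equation}\label{E:seed}
\sigma_{r_k}(\lambda_i)\le\epsilon|\psi(\lambda_i)|.
\end{equation}
We require all chosen points and their conjugates, over all pairs, to be $\nu^{-12}$-separated. They can be chosen one at a time: there are at most $\nu^2$ of them, so the excluded part of a cell has area at most $\nu^{-12}+\pi\nu^{-22}<\nu^{-11}$.

Let $\Sigma_k$ consist of the points of level $k$ and their conjugates, and put $\Sigma=\bigcup_k\Sigma_k$. Define
\[
P=\prod_{\lambda\in\Sigma}\beta_\lambda,\qquad L_\lambda=\frac{P/\beta_\lambda}{(P/\beta_\lambda)(\lambda)} .
\]
Then $L_\lambda$ equals one at $\lambda$ and vanishes on the rest of $\Sigma$. Lemma~\ref{L:blaschke} with $m=2\ell t$ gives
\begin{equation}\label{E:P}
\norm{L_\lambda}_\infty\lesssim1,\qquad 1/|P(z)|\lesssim1\quad\text{for $z$ in a cell with $\operatorname{dist}(z,\Sigma)\ge\nu^{-12}$}.
\end{equation}

\subsection{Transformation 1 (Extracting the Chains)}

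Attach to each chosen list of points the chain
\begin{equation}\label{E:chain}
\dot\xi_1=\lambda_1\xi_1+v,\qquad \dot\xi_i=\lambda_i\xi_i+\tfrac12a_D\,\xi_{i-1}\quad(2\le i\le\ell),
\end{equation}
with states $\xi_i\in\mathbb C\cong\R^2$, real input $v$ and output $2\re(\tau\xi_\ell)$. The real and imaginary parts of $\tau$ will be chosen in $[1,3]$. The state matrix of the chain is dominant with margin $(\frac{15}{16}-\frac12)a_D\ge7/(64\nu)$. Let $g_k$ be the sum of the transfer functions of the chains of level $k$.

\begin{lem}\label{L:gain}
The coefficients $\tau$ can be chosen so that the following holds for $1\le k\le t$. If $z$ lies in a cell and is at distance at least $\nu^{-5}$ from the zeros and poles of $g_k$, then $1/|g_k(z)|\lesssim1$. If in addition $z\in D$ with $(D,k)$ deep, then $1/|g_k(z)|\le\poly\cdot4^{-\ell}$.
\end{lem}
\begin{proof}
One chain contributes $\tau\varphi+\bar\tau\varphi^\#$, where
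\[
\varphi(z)=\frac{(a_D/2)^{\ell-1}}{\prod_i(z-\lambda_i)},\qquad \varphi^\#(z)=\overline{\varphi(\bar z)} .
\]
Choose all real and imaginary parts independently and uniformly in $[1,3]$. The two partial derivatives of $g_k$ for this chain are $\varphi+\varphi^\#$ and $\mathrm i(\varphi-\varphi^\#)$. By Lemma~\ref{L:moment} and Fubini's theorem, some choice makes the integrals of all the functions $|\varphi/g_k|^{1/2}$ and $|\varphi^\#/g_k|^{1/2}$ over $|z|\le6$ at most $\poly$.

Subharmonicity on discs of radius $\nu^{-5}$ gives $|\varphi|,|\varphi^\#|\le\poly\cdot|g_k|$ at the stated points. Finally, $1/|\varphi|\lesssim1$ on $|z|\le5$, and $|\varphi|\ge4^{\ell-1}$ on its own cell, whose diameter is $a_D/8$. The function $\varphi^\#$ serves for the conjugate cell.
\end{proof}

Connect the chains of level $k$ in parallel, and let $(\Lambda_k,b_k,c_k)$ consist of $r_k$ independent copies of the result. Its transfer matrix is $g_kI_{r_k}$, and $\norm{b_k},\norm{c_k}\le\poly$. Let $\Lambda,b,c$ be the block diagonal matrices formed over $k=1,\dots,t$.

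For $\lambda\in\Sigma_k$, let $e_\lambda$ be the matrix of $r_k$ eigenvectors normalized by
\[
\Lambda_ke_\lambda=\lambda e_\lambda,\qquad c_ke_\lambda=I,
\]
and padded with zeros when other levels are present. The square matrix $[e_\lambda]_{\lambda\in\Sigma}$ and its inverse have norms $\lesssim1$. Indeed, for one complex chain its entries are $\tau^{-1}\prod_{m>i}2(\lambda_j-\lambda_m)/a_D$. This is a triangular matrix of order $\ell$ with bounded entries and diagonal entries at least $\nu^{-O(\ell)}$ in modulus, so Cramer's rule applies. Consequently
\begin{equation}\label{E:residues}
b_k=\sum_{\lambda\in\Sigma_k}\omega_\lambda e_\lambda,\qquad g_k(z)=\sum_{\lambda\in\Sigma_k}\frac{\omega_\lambda}{z-\lambda},\qquad|\omega_\lambda|\lesssim1,
\end{equation}
for suitable scalars $\omega_\lambda$. In particular $\norm{g_kP}_\infty\lesssim1$.

\begin{lem}\label{L:F}
There are real matrices $F$ and $X$, with $F$ of full row rank, such that
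\[
FA-\Lambda F=X\psi(A),\qquad \norm F,\ \norm{F^\dagger}\lesssim1,\qquad\norm X\lesssim\epsilon .
\]
In particular $|\Sigma|\le n$.
\end{lem}
\begin{proof}
For $\lambda\in\Sigma_k$, \eqref{E:seed} provides a matrix $\tilde f_\lambda$ with $r_k$ orthonormal rows and $\norm{\tilde f_\lambda(A-\lambda)}\le\epsilon|\psi(\lambda)|$. Make conjugate choices at conjugate points, and set
\[
f_\lambda=\tilde f_\lambda\psi(A)/\psi(\lambda),\qquad X_\lambda=\tilde f_\lambda(A-\lambda)/\psi(\lambda).
\]
Then $f_\lambda(A-\lambda)=X_\lambda\psi(A)$ and $\norm{X_\lambda}\le\epsilon$. By \eqref{E:calc}, $\norm{f_\lambda-\tilde f_\lambda}\le10\nu\epsilon$. The real matrices $F=\sum e_\lambda f_\lambda$ and $X=\sum e_\lambda X_\lambda$ satisfy the identity and the bounds on $\norm F$ and $\norm X$.

For a row vector $a=(a_\mu)_{\mu\in\Sigma}$, \eqref{E:calc} and \eqref{E:P} give
\[
\Bigl(\sum_\mu a_\mu f_\mu\Bigr)L_\lambda(A)=a_\lambda\tilde f_\lambda+O_*(\epsilon\norm a).
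\]
Summing norms over $\lambda$ and absorbing the error yields $\norm a\lesssim\norm{\sum_\mu a_\mu f_\mu}$. This proves the remaining claims.
\end{proof}

Put $A_0=A-F^\dagger X\psi(A)$, so that $FA_0=\Lambda F$. The difference $A-A_0$ will be restored in Lemma~\ref{L:loop}. Let $Z_0$ be the restriction of $A_0$ to its invariant subspace $\ker F$, in an orthonormal basis. It is dissipative, because $\norm{A-A_0}\lesssim\epsilon$.

The matrix $Y_0=A_0F^\dagger-F^\dagger\Lambda$ has range in $\ker F$. For real matrices $G_k$ with $r_k$ columns and entries in $[-1,1]$, to be chosen later, define
\begin{equation}\label{E:Y}
Y_k=\sum_{\lambda\in\Sigma_k}L_\lambda(Z_0)Y_0e_\lambda+P(Z_0)G_k,\qquad Y=[Y_1\ \cdots\ Y_t].
\end{equation}
Define $E$ by prescribing, for $\mu\in\Sigma_k$,
\[
Ee_\mu=F^\dagger e_\mu+\sum_{\lambda\in\Sigma_k}L_\lambda^{[\mu]}(Z_0)Y_0e_\lambda+P^{[\mu]}(Z_0)G_k .
\]
By \eqref{E:calc}, $(A_0-\mu)Ee_\mu=Y_0e_\mu+(Y_k-Y_0e_\mu)=Y_k$. Both $E$ and $Y$ are real, by conjugate symmetry. Hence
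\begin{equation}\label{E:E}
A_0E=E\Lambda+Yc,\qquad FE=I,\qquad\norm E,\ \norm Y\lesssim1 .
\end{equation}
Thus $A_0$ is a cascade in which the chains drive $Z_0$ through their outputs.

\subsection{Transformation 2 (Closing the Loop)}

For real matrices $H_k$ with $r_k$ rows and entries in $[-1,1]$, define
\begin{align*}
W_k&=\delta^{2k}\sum_{\lambda\in\Sigma_k}\omega_\lambda e_\lambda H_k\,(P^{[\lambda]}\psi)(Z_0),\\
\chi_k&=\delta^{2k}H_k\,(P\psi)(Z_0),\qquad w_k=\delta^{2k}H_k\,(g_kP\psi)(Z_0).
\end{align*}
These matrices are real and have norms $\lesssim\delta^{2k}$. Stack them over $k$ to form $W,\chi,w$. Since $(z-\lambda)P^{[\lambda]}(z)=P(z)$, \eqref{E:residues} gives
\[
WZ_0-\Lambda W=b\chi,\qquad cW=w .
\]
Let $S$ act as $\delta^kI$ on the chain states of level $k$. Change coordinates by
\[
x=J(\xi,\eta):=E(S\xi-W\eta)+\eta,\qquad\eta\in\ker F .
\]
The inverse is $\eta=x-EFx$, $\xi=S^{-1}(Fx+W\eta)$. So $\norm J\lesssim1$ and $\norm{J^{-1}}\lesssim\delta^{-t}$. Substitution in \eqref{E:E} gives
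\begin{equation}\label{E:form}
J^{-1}A_0J=\begin{bmatrix}\Lambda+S^{-1}WYcS&C_0\\B_0&Z\end{bmatrix},
\end{equation}
where
\[
Z=Z_0-Yw,\qquad B_0=YcS,\qquad C_0=S^{-1}(b\chi-WYw).
\]
The matrices $S^{-1}WYcS$, $B_0$, $C_0$ and $Yw$ are $O_*(\delta)$. In particular $\norm Z\le2$, and the eigenvalues of $Z$ have real parts at most $-0.9/\nu$.

\subsection{The Coupling Terms}

Write $R=R(z)=(z-Z)^{-1}$. Let $\mathcal X$ consist of $\Sigma$, the zeros of the $g_k$, the cell centers and the eigenvalues of $Z$. It has $O(\nu)$ points, by Lemma~\ref{L:F}.

A point of a cell is \emph{regular} if its distance from $\mathcal X$ is at least $\nu^{-5}$. A point $z\in\Omega$ is \emph{safe} if this distance is at least $2\nu^{-5}$. For safe $z$, fix a cell $D(z)$ whose half-size disc contains $z$. The disc of radius $\nu^{-5}$ about $z$ then consists of regular points of $D(z)$.

\begin{lem}\label{L:res}
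The matrices $G_k,H_k$ can be chosen so that, at every safe point $z$,
\begin{align}
&\norm{w_kRY_k}\le\poly,\qquad\norm{wR}\lesssim1,\qquad\norm{(z-Z_0)R}\lesssim1,\label{E:r1}\\
&|\psi(z)|\,\norm{RY_k}\lesssim\delta^{-2k},\label{E:r2}\\
&|\psi(z)|\,\norm R\lesssim\delta^{-2(k-1)}\quad\text{if $(D(z),k)$ is shallow}.\label{E:r3}
\end{align}
Here $k\le t$ in \eqref{E:r1} and \eqref{E:r2}, and $k\le t+1$ in \eqref{E:r3}. In particular $|\psi(z)|\norm R\lesssim\delta^{-2t}$ at every safe point.
\end{lem}
\begin{proof}
\emph{Choice of the matrices.} Take all entries independent and uniform on $[-1,1]$. Each entry enters $Z$ through a term of rank at most one, so $\det(z-Z)$ is affine in it. This polynomial is nonzero when $z$ is not an eigenvalue of $Z_0$. Its logarithmic derivatives with respect to the entries of $H_k$ and $G_k$ are the entries of
\begin{equation}\label{E:logder}
\delta^{2k}(g_kP\psi)(Z_0)\,RY_k\qquad\text{and}\qquad w_kR\,P(Z_0).
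\end{equation}

For $z$ in a cell, let $\mathcal N(z)$ be spanned by the right singular vectors of $z-Z_0$ with singular values at most $|\psi(z)|/4$. Let $N(z)$ be its dimension and $Q$ a matrix whose columns are an orthonormal basis of it. These objects are not random. If $N(z)\le r_1+\dots+r_t$, let $H'$ consist of the first $N(z)$ rows of the stacked $H_k$, and set
\[
\Xi(z)=1+\norm{(H'Q)^{-1}}=1+\norm{Q(H'Q)^{-1}}.
\]
Set $\Xi=1$ at all other points. The entries of $Q(H'Q)^{-1}$ are logarithmic derivatives of the nonzero polynomial $\det(H'Q)$, which is affine in each entry of $H'$.

By Lemma~\ref{L:moment} and Fubini's theorem, we can fix $G_k,H_k$ so that $\Xi^{1/2}$ and the square roots of the norms in \eqref{E:logder} all have integrals at most $\poly$ over $|z|\le6$. By subharmonicity, the matrices \eqref{E:logder} then have norms at most $\poly$ at every regular point.

\emph{Proof of \eqref{E:r1} and \eqref{E:r2} at all regular points.} Multiplying the first matrix in \eqref{E:logder} by $H_k$ bounds $w_kRY_k$. Next, \eqref{E:calc} and $R(z-Z_0)=I-RYw$ give
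\[
P(z)\,wR=wR\,P(Z_0)+(w-wRYw)P^{[z]}(Z_0).
\]
By \eqref{E:P}, $\norm{wR}\lesssim1+\delta^2\norm{wR}$, and hence $\norm{wR}\lesssim1$. The identity $(z-Z_0)R=I-YwR$ gives the last part of \eqref{E:r1}. With \eqref{E:calc} it implies
\begin{equation}\label{E:scalar}
f(Z_0)R=f(z)R+O_*(\norm f_\infty).
\end{equation}
Apply this with $f=g_kP\psi$ to the first matrix in \eqref{E:logder}. Since $1/|g_k(z)P(z)|\lesssim1$, we obtain \eqref{E:r2}.

\emph{Proof of \eqref{E:r3}.} For $v$ in the complexification of $\ker F$,
\[
(z-A)v=(z-Z_0)v-F^\dagger X\psi(A)v,\qquad\norm{\psi(A)v}\le|\psi(z)|\norm v+10\nu\norm{(z-A)v}.
\]
As $\norm{F^\dagger X}\le1/(40\nu)$, it follows that
\begin{equation}\label{E:compare}
\norm{(z-A)v}\le2\norm{(z-Z_0)v}+\tfrac14|\psi(z)|\norm v .
\end{equation}
Thus $z-A$ has norm at most $|\psi(z)|$ on $\mathcal N(z)$. Consequently, $\sigma_{r_k}(z)>|\psi(z)|$ implies
\[
N(z)\le r_k-1=r_1+\dots+r_{k-1}.
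\]

Suppose that $\sigma_{r_k}(z)>|\psi(z)|$ at a regular point. Let $v=Ry$ with $\norm y=1$, and write $v=v'+v''$ with $v'\in\mathcal N(z)$ and $v''\perp\mathcal N(z)$. The last bound in \eqref{E:r1} gives $|\psi(z)|\norm{v''}\lesssim1$. From $\norm{w_jv}\lesssim1$ and \eqref{E:scalar} we get $|\psi(z)|\norm{H_jv}\lesssim\delta^{-2j}$. All rows of $H'$ come from levels $j<k$, and $\norm{v'}\le\Xi(z)\norm{H'(v-v'')}$. Therefore
\begin{equation}\label{E:pointwise}
|\psi(z)|\,\norm{R(z)}\lesssim\Xi(z)\,\delta^{-2(k-1)} .
\end{equation}

Now let $z_0$ be safe with $(D(z_0),k)$ shallow, and average the subharmonic function $\log\norm{\psi R}$ over the disc of radius $\nu^{-5}$ about $z_0$. By shallowness, \eqref{E:pointwise} holds outside a fraction $1/\nu$ of this disc. On the remainder,
\[
\norm R\le\frac{7^n}{|\det(z-Z)|}\le(7\nu^5)^n,
\]
which contributes $O(\log\nu)$ to the average. By Jensen's inequality, the average of $\log\Xi$ is also $O(\log\nu)$. This proves \eqref{E:r3}.
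\end{proof}

To return from $A_0$ to $A$, factor $J^{-1}(A-A_0)J=UV$ with
\[
U=\begin{bmatrix}U_1\\U_2\end{bmatrix}=\epsilon^{-1/2}J^{-1}F^\dagger X,\qquad V=[V_1\ V_2]=\epsilon^{1/2}\psi(A)J,
\]
partitioned as in \eqref{E:form}. Then $\norm U\lesssim\epsilon^{1/2}\delta^{-t}\le\delta$ and $\norm V\lesssim\epsilon^{1/2}\le\delta$. Collect the inputs and outputs of the $Z$-block in
\[
\mathbf B=[B_0\ \ U_2],\qquad\mathbf C=\begin{bmatrix}C_0\\V_2\end{bmatrix}.
\]
Both have norm at most one.

\begin{lem}\label{L:loop}
At every safe point, $\norm{\mathbf CR\mathbf B}\le\nu^{-10}$ and $\norm R\le\kappa$, where $1\le\kappa=\exp(O(\log^6\nu))$.
\end{lem}
\begin{proof}
The bound on $R$ follows from Lemmas~\ref{L:gap} and~\ref{L:res}. By \eqref{E:scalar} and Lemma~\ref{L:gain},
\begin{equation}\label{E:key}
\chi_kR=\delta^{2k}P(z)\psi(z)H_kR+O_*(\delta^{2k})=\frac{w_kR}{g_k(z)}+O_*(\delta^{2k}).
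\end{equation}
In particular $\norm{\chi_kR}\lesssim1$ and $\norm{C_0R}\lesssim\delta^{-t}$. The $(k,j)$ block of $C_0RB_0$ equals
\[
\delta^{j-k}\,b_k\chi_kRY_jc_j+O_*(\delta^{k+j}).
\]
There are four cases.
\begin{itemize}
\item If $j>k$, the block is $O_*(\delta^{j-k})$.
\item If $j<k$, the first equality in \eqref{E:key} and \eqref{E:r2} show that it is $O_*(\delta^{k-j})$.
\item If $j=k$ and $(D(z),k)$ is shallow, the same equality and \eqref{E:r3} show that it is $O_*(\delta^2)$.
\item If $j=k$ and $(D(z),k)$ is deep, use the second equality in \eqref{E:key}, the first bound in \eqref{E:r1} and Lemma~\ref{L:gain}. The block is $O_*(\delta^2)$ plus a matrix of norm at most $\poly\cdot4^{-\ell}$.
\end{itemize}
The exponent in this last $\poly$ does not depend on $C_1$. Hence choosing $C_1$ and then $C_2$ large gives $\norm{C_0RB_0}\le\frac12\nu^{-10}$.

It remains to treat the blocks involving $U_2$ or $V_2$. We have $V_2R=\epsilon^{1/2}\psi(A)(I-EW)R$. By \eqref{E:calc}, \eqref{E:compare} and Lemma~\ref{L:res}, $\norm{\psi(A)R}\lesssim\delta^{-2t}$. Every function of $Z_0$ in the definition of $W$ contains the factor $\psi$, so \eqref{E:scalar} gives $\norm{WR}\lesssim\delta^{-2t}$. Therefore $V_2R$ and $C_0RU_2$ are both $O_*(\epsilon^{1/2}\delta^{-2t})$. Since $\epsilon^{1/2}=\delta^{3t_0}$, the three remaining blocks are $O_*(\delta)$.
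\end{proof}

\subsection{Transformation 3 (Splitting the Remaining Block)}

\begin{proof}[Proof of Proposition~\ref{P:core}]
Put $\varrho=\nu^{-3}$. Since $\mathcal X$ has $O(\nu)$ points, we can draw a rectangular grid with spacings at most $\varrho$ whose lines stay at distance $2\nu^{-5}$ from $\mathcal X$. We take it symmetric about the real axis. At most $n$ rectangles $Q$ contain eigenvalues of $Z$. Their boundaries consist of safe points, and their centers $z_Q$ have real parts at most $-1/(2\nu)$. Let $\Pi_Q$ be the corresponding spectral projections.

Stack $\mathbf C$ on top of $\nu^{-10}\kappa^{-1}I$ to obtain $\mathbf C'$. Then $\norm{\mathbf C'R\mathbf B}\le2\nu^{-10}$ at safe points. Define the inner-product norm
\[
|\eta|_*^2=\nu^{10}\sum_Q\sum_{j\ge0}\Bigl\lVert\mathbf C'\Bigl(\frac{Z-z_Q}\varrho\Bigr)^j\Pi_Q\eta\Bigr\rVert^2 .
\]
On $\partial Q$ we have $|z-z_Q|/\varrho\le2^{-1/2}$. Cauchy's formula gives the first bound below, and the terms with $j=0$ give the second:
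\[
|\eta|_*\le\nu^5\sqrt{2n}\,\sup_{z\text{ safe}}\norm{\mathbf C'R(z)\eta},\qquad\norm{\mathbf C'\eta}\le\sqrt n\,\nu^{-5}|\eta|_* .
\]
Hence the new norm is within a factor $\poly\cdot\kappa$ of the old one in both directions. In the new norm, $\mathbf B$ and $\mathbf C$ have operator norms at most $\nu^{-4}$.

The ranges of the $\Pi_Q$ are now orthogonal, so $Z'=\sum_Qz_Q\Pi_Q$ is normal. Shifting the index $j$ shows that $Z-Z'$ has operator norm at most $\varrho$. By the symmetry of the grid, $Z'$ and the inner product are real. Thus some real orthonormal basis makes $Z'$ block diagonal, with scalar blocks and planar rotation-scaling blocks.

Use this basis for $\eta$ and keep $\xi$ unchanged. By \eqref{E:form} and the factorization $UV$, the matrix $A$ becomes $\diag(\Lambda,Z')$ plus a matrix of norm at most $2\nu^{-3}$. The first matrix is dominant with margin $7/(64\nu)$. The second changes each of the dominance inequalities by at most $2n\nu^{-3}\le2\nu^{-2}$, which leaves a margin of $1/(10\nu)$. The total condition number is $\lesssim\delta^{-t}\kappa^2$, and so is $\exp(O(\log^6\nu))$.
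\end{proof}

\section{Example and Comparison With Cascades}\label{S:example}

Let $L$ be the $n\times n$ matrix with ones strictly below the diagonal and zeros elsewhere, and let $\mathbf1$ be the all-ones vector. Consider the Laguerre network
\[
A=-I-2L,\qquad B=\mathbf1,\qquad\K=\{x:\norm x\le1\},\qquad\U=[-1,1].
\]
It is controllable, and $A+A^T=-2\,\mathbf1\mathbf1^T$, so $\Viab(\K,\U)=\K$. Theorem~\ref{T:matrix} and Lemma~\ref{L:dom} give a certificate with $u=0$ and loss $\exp(O(\log^6n))$. The next statement shows that neither bidirectional coupling nor planar factors can be dispensed with in this conclusion. Part (a) covers the infinite-horizon form of the recursive scheme of \cite{KO}, whatever control its top subsystem uses.

\begin{prop}\label{P:example}
Let $\Pp=\Pp_1\times\dots\times\Pp_r$ be a product of compact sets with $\rho^{-1}\K\subseteq T\Pp\subseteq\K$, and let $M=T^{-1}AT$.
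\begin{enumerate}
\item[(a)] If $M$ is block lower triangular with blocks of size at most $d$, and (i) holds for all $i\ge2$, then $\rho\ge(1+1/d)^{(n/d-1)/4}$.
\item[(b)] If all factors are one-dimensional and (i) holds for all $i$, then $\rho\ge(2/\sqrt e)^n/(2n)$, with no restriction on the coupling.
\end{enumerate}
\end{prop}
\begin{proof}
Replace each $\Pp_i$ by $\frac12\operatorname{conv}(\Pp_i-\Pp_i)$. By linearity the hypotheses persist. The factors now define norms, and $\Pp$ defines their maximum. Put $N=M+I$. Since $\norm{(A+I)^{n-1}}=2^{n-1}$, the operator norm of $N^{n-1}$ with respect to $\Pp$ is at least $2^{n-1}/\rho$.

(a) Let $d_i$ be the block sizes. Each $N_{ii}$ is nilpotent, so the only nonzero block of $N^{n-1}$ is
\[
(N_{rr}^{d_r-1}N_{r,r-1})\cdots(N_{22}^{d_2-1}N_{21})\,N_{11}^{d_1-1}.
\]
The matrix $A$ has a unique invariant subspace of codimension $d_1$, and the quotient is the same network of order $d_1$. Hence the last factor has norm at most $\rho\,2^{d_1-1}$.

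For $i\ge2$, take $v\in\Pp_{i-1}$ and a linear functional $\phi$ bounded by one on $\Pp_i$. Invariance against disturbances switching between $\pm v$ gives $\int_0^\infty|\phi e^{sM_{ii}}N_{i,i-1}v|\,ds\le1$. In the variable $\zeta=(z-1)/(z+1)$, the Laplace transform of this impulse response is the polynomial
\[
q(\zeta)=\sum_{j=1}^{d_i}\phi N_{ii}^{j-1}N_{i,i-1}v\,\Bigl(\frac{1-\zeta}2\Bigr)^j .
\]
It is bounded by one on the unit circle and vanishes at $1$. Its coefficients therefore satisfy $\sum|q_j|^2\le1$ and $|q_{d_i}|^2\le d_i\sum_{j<d_i}|q_j|^2$. Thus $N_{ii}^{d_i-1}N_{i,i-1}$ has norm at most $2^{d_i}(1+1/d)^{-1/2}$. Multiplying these bounds gives $\rho^2\ge(1+1/d)^{(r-1)/2}$, and $r\ge n/d$.

(b) Rescale so that $\Pp$ is the unit cube. Invariance gives $\sum_{j\ne i}|M_{ij}|\le a_i:=-M_{ii}$, and $\sum_ia_i=-\tr A=n$. Row $i$ of $N$ has squared Euclidean length at most $(1-a_i)^2+a_i^2\le e^{a_i}$. Since $N$ is nilpotent, $N^{n-1}$ is its adjugate up to sign. Hadamard's inequality bounds each entry by $e^{n/2}$. Hence $2^{n-1}/\rho\le ne^{n/2}$.
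\end{proof}

\section{Conclusions and Future Work}

A cascade of small subsystems can be exponentially conservative even when the zero input is safe. This loss is not forced by the use of a product set, by disjoint subsystems, or by the worst-case treatment of coupling. Under Assumption~\ref{A:sym}, with linear feedback and bidirectional coupling, all three can be kept at a quasi-polynomial loss, using subsystems of dimension at most two.

We have not determined the optimal order, and the exponent six has not been optimized. The loss is at least $\sqrt{n/2}$ when the kernel is a ball. To see this, take a vector of length $1/\rho$ in each factor subspace and average the squared length of their sum over all choices of signs. Whether a polynomial loss is always attainable remains open. So do extensions to finite-horizon kernels and to the nonconvex constraints that grid-based methods can handle.

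\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{T:matrix}]
In this proof $\poly$ means $n^{O(1)}$. If $Av=\mathrm i\omega v$ with $\omega$ real, dissipativity gives $(A+A^T)v=0$. Such eigenvectors therefore span an orthogonal direct summand on which $A$ is skew-symmetric, and hence dominant in a suitable orthonormal basis. We may thus assume that $A$ is Hurwitz.

\emph{Bands and clusters.} Put $m=(16n)^2$. Band $j\in\mathbb Z$ consists of the eigenvalues with $h\le|\re\lambda|<mh$, where $h=m^j$. In a real orthonormal basis,
\[
A=\begin{bmatrix}A_1&\Delta\\0&A_2\end{bmatrix},
\]
where $A_1$ carries the even bands and $A_2$ the odd bands. Both are dissipative. Split each band into \emph{clusters} at every gap larger than $2m^2h$ between consecutive imaginary parts. A cluster $a$, with band parameter $h_a$, lies within $\poly\cdot h_a$ of a point $\mathrm i\omega_a$. Take $\omega_a=0$ for self-conjugate clusters. Throughout, make real choices for these clusters and conjugate choices for conjugate clusters.

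Let $A'$ be $A_1$ or $A_2$, and let $\theta$ be the Blaschke product of its eigenvalues, with multiplicity. Since $\theta(A')=0$, \eqref{E:calc} gives
\begin{equation}\label{E:theta}
\norm{(z-A')^{-1}}\le\frac2{|\re z|\,|\theta(z)|}\qquad(\re z<0).
\end{equation}
Enclose a cluster in the rectangle $h/\sqrt m\le-\re z\le m^{3/2}h$ that extends $m^2h$ beyond its extreme imaginary parts. It contains no other eigenvalue of $A'$. On its boundary, \eqref{E:beta} is at most $4/\sqrt m=1/(4n)$ for every eigenvalue of $A'$, so $|\theta|\ge\frac12$. Integrating \eqref{E:theta} shows that the spectral projection $\Pi_a$ has norm at most $\poly$. Orthonormal bases of the spectral subspaces therefore block diagonalize $A_1$ and $A_2$ with condition number $\poly$. Call the resulting dissipative blocks $A_a$.

\emph{Bounds on the blocks.} In a Schur form of $A_a$, dissipativity bounds the off-diagonal entries by $2(\re\lambda_i\re\lambda_j)^{1/2}$. Thus $\norm{A_a-\mathrm i\omega_a}\le\poly\cdot h_a$.

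Let $a$ and $b$ be clusters of $A_1$ and $A_2$. The matrix $-(A+A^T)\succeq0$ has off-diagonal block $-\Delta$. Its compressions to the ranges of $\Pi_a^*$ and $\Pi_b$ have traces at most $2nmh_a$ and $2nmh_b$, because these ranges are invariant under $A_1^T$ and $A_2$. By Cauchy--Schwarz, the corresponding coupling block satisfies $\norm{\Delta_{ab}}\le\poly\sqrt{h_ah_b}$.

Applied to $A_a$, \eqref{E:theta} bounds its resolvent by $\poly/h_a$ on the line $\re z=-h_a/\sqrt m$. By the maximum principle the same bound holds on the imaginary axis. Plancherel's identity and the bound on $\norm{A_a-\mathrm i\omega_a}$ then place the eigenvalues of $\int_0^\infty e^{sA_a^*}e^{sA_a}ds$ between $1/(\poly\cdot h_a)$ and $\poly/h_a$. Use $h_a$ times this Lyapunov matrix as a new inner product. For some $q=\poly$ with $q\ge\max(n,\nu_0)$, we now have
\[
\norm{A_a-\mathrm i\omega_a}\le qh_a,\qquad A_a+A_a^*\preceq-\frac{2h_a}qI,\qquad\norm{\Delta_{ab}}\le q\sqrt{h_ah_b}.
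\]

\emph{Coupling between distant scales.} Suppose $h_a\ge2q^2h_b$. The Sylvester operator
\[
X\mapsto A_aX-XA_b=(A_a-\mathrm i\omega_b)X-X(A_b-\mathrm i\omega_b)
\]
has an inverse of norm at most $2q/h_a$, by a Neumann series. Hence a block shear of norm at most $2q^2$ eliminates $\Delta_{ab}$. The case $h_b\ge2q^2h_a$ is symmetric. These shears act independently, because $A_1$ and $A_2$ are block diagonal, and together they have condition number $\poly$. The surviving blocks satisfy $\norm{\Delta_{ab}}\le2q^2h_a$.

\emph{Conclusion.} Apply Proposition~\ref{P:core} to each $(A_a-\mathrm i\omega_a)/(qh_a)$ with $\nu=q^2$, normalizing each transformation to have norm one. Each $A_a$ becomes dominant with margin $h_a/(10q)$, at a condition number at most $\kappa=\exp(O(\log^6n))$. For a conjugate pair of clusters, take real and imaginary parts of the coordinates. This turns each complex entry into a planar block of the same norm.

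The couplings into cluster $a$ of $A_1$ now have norm at most $\poly\cdot\kappa h_a$. A single rescaling of all coordinates of $A_2$, by a factor $\poly\cdot\kappa$, brings their sums below the margins. The total condition number is $\poly\cdot\kappa^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:ellipsoid}]
We use the following fact. A stable proper scalar system of order at most $n$ and $H^\infty$ norm at most one has peak-to-peak gain at most $2n+1$. Indeed, the $L^1$ norm of the impulse response of its strictly proper part is at most twice the sum of the Hankel singular values \cite{GCP}. Each of these, and the feedthrough, is at most one in modulus.

\emph{Normalization.} Choose a basis of maximal volume in the kernel. In these coordinates the kernel lies between the unit $\ell_1$ ball and the unit cube. Similarly, choose $u_1,\dots,u_q\in\U$, $q\le n$, such that the columns of $\tilde B=[Bu_1\ \cdots\ Bu_q]$ form a basis of maximal volume for $B\U$ within its span. Every viable trajectory then solves $\dot x=Ax+\tilde B\tilde u$ with all coordinates of $v=(x,\tilde u)$ bounded by one. Conversely, every $\tilde u$ in the unit $\ell_1$ ball defines an input $\sum_j\tilde u_ju_j\in\U$.

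For symmetric $\Gamma$ of order $n+q$, let
\[
\mathcal L(\Gamma)=A\Gamma_{11}+\tilde B\Gamma_{21}+(A\Gamma_{11}+\tilde B\Gamma_{21})^T,\qquad
\mathcal G=\{\Gamma\succeq0:\tr\Gamma=1,\ \mathcal L(\Gamma)\preceq0\}.
\]
Put $\kappa=7n^{5/2}$. We claim that for each unit vector $c$, some $\Gamma\in\mathcal G$ has $c^T\Gamma_{11}c\ge\kappa^{-2}$.

\emph{Proof of the claim.} Suppose not. The compact convex set
\[
\{(\mathcal L(\Gamma),\ \kappa^2c^T\Gamma_{11}c-1):\Gamma\succeq0,\ \tr\Gamma=1\}
\]
is then disjoint from the cone $\{(N,s):N\preceq0,\ s\ge0\}$. Strict separation, followed by a small perturbation and a rescaling of the separating functional, gives $\Theta\succ0$ with
\[
2x^T\Theta(Ax+\tilde B\tilde u)+\norm v^2-\kappa^2(c^Tx)^2>0\qquad\text{for all }v\ne0.
\]
Write $y=\Theta^{1/2}x$ and $\dot y=\Theta^{1/2}(Ax+\tilde B\tilde u)$. The inequality says that
\[
\bigl((y+\dot y)/\sqrt2,\ v\bigr)\mapsto\bigl((y-\dot y)/\sqrt2,\ \kappa c^Tx\bigr)
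\]
is a strict contraction on a subspace. Extend it to a matrix $\Phi$ with $\norm\Phi<1$.

The two block rows of $\Phi$ define a linear system with state $y$, input $v$, and output equal to $\kappa c^Tx$ along trajectories. Its state matrix $(I+\Phi_{11})^{-1}(I-\Phi_{11})$ has spectrum in the open right half-plane. Its gain at every frequency $\omega$ is at most one, because $|1+\mathrm i\omega|=|1-\mathrm i\omega|$. Along a viable trajectory $y$ is bounded, so the output is the response of this system in reversed time, where it is stable. The gain bound gives
\[
\kappa|c^Tx(s)|\le(2n+1)(n+q)\le6n^2
\]
for almost all $s$, and by continuity at $s=0$. This is impossible for the viable initial state $x(0)=c/\sqrt n$, and the claim follows.

\emph{The ellipsoid.} Every positive semidefinite matrix $Q$ of order $n$ and trace one has an eigenvalue at least $1/n$. By the claim, $\max_{\Gamma\in\mathcal G}\tr(Q\Gamma_{11})\ge1/(n\kappa^2)$. The minimax theorem then gives $\Gamma\in\mathcal G$ with $\Gamma_{11}\succeq I/(n\kappa^2)$. Set
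\[
\tilde K=\Gamma_{21}\Gamma_{11}^{-1},\qquad K=[u_1\ \cdots\ u_q]\tilde K,\qquad\mathcal E=\{x:x^T\Gamma_{11}^{-1}x\le1/n\}.
\]
The inequality $\mathcal L(\Gamma)\preceq0$ makes $\mathcal E$ invariant under $A+BK$. Since $\Gamma_{11}\preceq I$ and $\tilde K\Gamma_{11}\tilde K^T\preceq\Gamma_{22}\preceq I$, both $\mathcal E$ and $\tilde K\mathcal E$ lie in unit $\ell_1$ balls. Finally, $\mathcal E$ contains the ball of radius $1/(n\kappa)$, so the unit cube lies in $n^{3/2}\kappa\,\mathcal E=7n^4\mathcal E$.
\end{proof}

\end{document}
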